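# Exact Convergence Rates of Gradient-Tracking Based Differentially Private Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mean-square error of the differentially private gradient-tracking algorithm of Xuan and Wang, with stepsize of order $k^{-p}$ and noise of order $k^{-q}$. For $0<p<1$, their bound $O(k^{-\min\{2q-p,\,2p\}})$ is replaced by $\Theta(k^{-\min\{2q-p,\,2p+2\}})$, and all conditions on the other parameters are removed. The lower bound holds on every problem whose agents do not share a minimizer. We also obtain sharp rates for $p=0$, $p=1$ and $p>1$. The analysis covers arbitrary stepsize sequences up to the exact stability threshold and gives a necessary and sufficient condition for convergence. On unbalanced directed networks, the error floor $k^{-2p-2}$ generically becomes $k^{-2}$.

*Key words:* Distributed optimization; Gradient tracking; Differential privacy.

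## 1 Introduction

Consider $n\ge2$ agents that communicate over a graph in order to solve
$$\min_{x\in\mathbb R^r} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ is private to agent $i$. Gradient tracking [2,3] solves strongly convex instances of (1) at a linear rate, and noise can be added to messages to obtain differential privacy [6]. Pu [4] showed that tracking the cumulative gradient keeps this noise from accumulating.

Xuan and Wang [1] equipped Pu's method with the stepsize $\alpha\gamma(m+k)^{-p}$ and the noise factor $(m+k)^{-q}$. Let $\rho_w$ be the second largest eigenvalue modulus of the coupling matrix. For $\mu$-strongly convex, $L$-smooth objectives and a suitable $m$, their main theorem gives the following mean-square bounds.

- For $p=0$ and $q>0$, the errors are $O(k^{-2q})$ if $\alpha\gamma$ is below a bound that is at most $(1-\rho_w^2)^2/(8L)$.
- For $0<p\le1$, $q>p$ and $\alpha\gamma\mu>\min\{2q-p,2p\}$, the optimization error is $O(k^{-\min\{2q-p,2p\}})$. The consensus and tracking errors are $O(k^{-2p})$.
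- For $p>1$ and $q\ge p/2$, the optimization error is bounded. The other two errors are $O(k^{-2\min\{p,q\}})$.

Chen and Wang [7] studied an online version on directed graphs for $1/2<q<p<1$. Huang et al. [8] proved that privacy and exact convergence conflict for a class of tracking algorithms. Other work modifies the algorithm [9–11] or puts decaying weights in the tracker [12].

The sharpest known analyses concern constant stepsizes. Tian, Chai and Xu [13] found the optimal worst-case rate without noise. Alghunaim, Cai and Sayed [14] found the sharp network dependence of the noise term for the stochastic method of [5], with stepsizes limited by the spectral gap. To our knowledge, the true rates in the setting of [1] were not known.

This paper makes four contributions.

1. It gives matching upper and lower rates for all $p\ge0$, $q\in\mathbb R$ and $m>0$ (Theorem 1, the main result).
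2. It proves an explicit error bound for arbitrary, possibly oscillating, stepsizes up to the exact stability threshold (Lemma 1). This yields an exact convergence criterion (Corollary 1).
3. It identifies the exponents for which privacy and bounded error hold together (Corollary 2).
4. For $0<p<1$, it extends the analysis to directed networks and nonconvex local objectives (Theorem 2).

The lower bounds concern this algorithm, not all private algorithms. Viewing an algorithm as a dissipative feedback system follows [15,16]. Weighting the network error by the stepsize is a known device, used for example in [14]. The additional ingredients here are a closed-form energy identity and a reference point that moves with the stepsize.

Sec. 2 states the assumptions. Sec. 3 treats convergence and privacy, Sec. 4 studies the coupling weights, and Sec. 5 gives examples. The longer proofs are in the appendices.

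## 2 Preliminaries and problem formulation

### 2.1 Notations

Bold letters denote $n\times r$ matrices whose $i$th row belongs to agent $i$, and $\bar x$ is the average of the rows of $\mathbf x$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\mathbf 1$ for the all-ones vector, $\Pi=I-\mathbf 1\mathbf 1^T/n$, and $\dagger$ for the pseudoinverse. The rows of $\nabla F(\mathbf x)$ are the gradients $\nabla f_i(x_i)$.

Constants $c,C>0$ may depend on the problem, network, noise variances, parameters and initial state, but not on $k$. The relation $A_k\lesssim B_k$ means $A_k\le CB_k$ for all large $k$, and $\asymp$ means both $\lesssim$ and $\gtrsim$.

### 2.2 Distributed optimization

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** The matrix $W=[w_{ij}]$ is nonnegative, symmetric and doubly stochastic. Its diagonal is positive and its graph is connected.

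The eigenvalues of $W$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. Let $x^*$ solve (1), and put
$$\Lambda=I-W,\quad \delta=1-\lambda_2,\quad \nu=1+\lambda_n,\quad a^*=\frac{\nu^2}{2L},\quad \mathbf g=\nabla F(\mathbf 1x^{*T}).$$
Then $\min\{\delta,\nu\}\le1$ and $\mathbf 1^T\mathbf g=0$. Also, $\mathbf g=0$ exactly when all $f_i$ have the same minimizer.

A convex function $\phi$ with $L$-Lipschitz gradient satisfies [17, Theorem 2.1.5]
$$\|\nabla\phi(x)-\nabla\phi(x')\|^2\le L\langle\nabla\phi(x)-\nabla\phi(x'),x-x'\rangle.\tag{2}$$
This applies to $f_i$ and to $f_i-\frac\mu2\|\cdot\|^2$.

## 3 The gradient-tracking based differentially private algorithm

Let $W_o$ be $W$ with its diagonal set to zero. Fix $\alpha>0$, $\gamma_k\ge0$ and $\beta_k\ge0$.

**Algorithm 1** ([1]). Start from any $\mathbf x_0,\mathbf s_0$. At time $k$, agent $i$ releases $s_{i,k}+\beta_k\eta_{i,k}$ and $x_{i,k}+\beta_k\xi_{i,k}$. The states are updated by
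$$\begin{aligned}\mathbf s_{k+1}&=W\mathbf s_k+\beta_kW_o\boldsymbol\eta_k+\gamma_k\nabla F(\mathbf x_k),\\ \mathbf x_{k+1}&=W\mathbf x_k+\beta_kW_o\boldsymbol\xi_k-\alpha\mathbf y_k,\qquad \mathbf y_k=\mathbf s_{k+1}-\mathbf s_k.\end{aligned}\tag{3}$$

**Assumption 3.** All noise entries are independent and centered, with variances in a fixed compact subset of $(0,\infty)$.

The Laplace noise of [1], with scales $b_\eta$ and $b_\xi$, satisfies this. The positive lower bound on the variances is used only for lower bounds on the error. Define
$$\bar\sigma^2=\sup_k\mathbb E\big\|\tfrac1n\mathbf 1^TW_o(\boldsymbol\xi_k-\alpha\boldsymbol\eta_k)\big\|^2,\qquad \sigma^2=\sup_k\tfrac1n\mathbb E\big[\|W_o\boldsymbol\xi_k\|^2+\alpha^2\|W_o\boldsymbol\eta_k\|^2\big].$$

Write $a_k=\alpha\gamma_k$ and $d_k=a_k-a_{k+1}$, with $d_{-1}=0$. Set
$$\mathbf e_k=\mathbf x_k-\mathbf 1x^{*T},\qquad \mathbf z_k=\alpha\Pi\mathbf s_k-a_k\Lambda^\dagger\mathbf g,\qquad \mathbf u_k=a_k(\nabla F(\mathbf x_k)-\mathbf g).$$
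Then (3) gives
$$\begin{aligned}\alpha\mathbf y_k&=-\Lambda\mathbf z_k+\mathbf u_k+\alpha\beta_kW_o\boldsymbol\eta_k,\\ \mathbf e_{k+1}&=W\mathbf e_k+\Lambda\mathbf z_k-\mathbf u_k+\beta_kW_o(\boldsymbol\xi_k-\alpha\boldsymbol\eta_k),\\ \mathbf z_{k+1}&=W\mathbf z_k+\Pi\mathbf u_k+\alpha\beta_k\Pi W_o\boldsymbol\eta_k+d_k\Lambda^\dagger\mathbf g,\end{aligned}\tag{4}$$
and
$$\alpha\mathbf y_{k+1}=\alpha W\mathbf y_k+a_{k+1}\nabla F(\mathbf x_{k+1})-a_k\nabla F(\mathbf x_k)+\alpha W_o(\beta_{k+1}\boldsymbol\eta_{k+1}-\beta_k\boldsymbol\eta_k).\tag{5}$$

### 3.1 Convergence analysis

The optimization, consensus, tracking and total errors are
$$U_k=\mathbb E\|\bar x_k-x^*\|^2,\quad X_k=\tfrac1n\mathbb E\|\Pi\mathbf x_k\|^2,\quad Y_k=\tfrac1n\mathbb E\|\Pi\mathbf y_k\|^2,\quad E_k=\tfrac1n\mathbb E\|\mathbf e_k\|^2=U_k+X_k.$$

**Lemma 1.** *Let Assumptions 1–3 hold, and let $0\le a_k\le\bar a\le(1-\theta)a^*$ with $\bar a>0$ and $\theta\in(0,1)$. Put*
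$$\tau=\min\{\delta,\nu^2\},\qquad \chi=\min\Big\{\delta,\nu,\frac{\delta^2}{\bar aL}\Big\},\qquad \bar\rho=\frac{\theta\chi}{400}.$$
*Take any nonincreasing $\omega_k\in(0,1]$ with $\omega_k\ge\min\{1,11a_kL/(\theta\tau)\}$, and set*
$$\rho_k=\min\big\{\bar\rho,\ a_k\mu[(1-\omega_k)(2-a_k\mu)+\theta\omega_k]\big\}.$$
*Then there are numbers $\psi_k\ge U_k+\frac38\nu\omega_kX_k$, with $\psi_0\le U_0+\frac{34\omega_0}{\nu}(X_0+\frac1n\mathbb E\|\mathbf z_0\|^2)$, such that*
$$\psi_{k+1}\le(1-\rho_k)\psi_k+\bar\sigma^2\beta_k^2+\frac{\omega_k}{\nu}\Big(29\sigma^2\beta_k^2+\frac{13\|\Lambda^\dagger\mathbf g\|^2}{n\bar\rho}d_{k-1}^2\Big).\tag{6}$$
*The lemma may also be applied from any later starting time.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Let Assumptions 1–3 hold and let $\mathbf g\ne0$. Take $\gamma_k=\gamma(m+k)^{-p}$ and $\beta_k=(m+k)^{-q}$, with any $\alpha,\gamma,m>0$ and $q\in\mathbb R$.*

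*1) If $p=0$ and $\alpha\gamma<a^*$, then $U_k\asymp X_k\asymp Y_k\asymp k^{-2q}$. For every $W$ and every $\alpha\gamma\ge a^*$, there are a problem and an initial state with $\inf_kX_k>0$.*

*2) If $0<p<1$, then*
$$E_k\asymp k^{-\min\{2q-p,\,2p+2\}},\qquad X_k\asymp Y_k\asymp k^{-2\min\{q,\,p+1\}}.$$

*3) If $p=1$, then $X_k\asymp Y_k\asymp k^{-2\min\{q,2\}}$. With $l=\min\{2q-1,4\}$ and $l_0=2\alpha\gamma\mu$,*
$$k^{-l}\lesssim E_k\lesssim\begin{cases}k^{-\min\{l,l_0\}},&l\ne l_0,\\ k^{-l}\log k,&l=l_0.\end{cases}$$
*A fixed quadratic problem attains the upper bound unless $l_0=4<2q-1$. In that case, if $r\ge2$ and $L>\mu$, it is attained by the supremum over a family of quadratic problems with common $\mathbf g$, $x^*$ and initial state.*

*4) If $p>1$, then*
$$E_k\asymp\sum_{j=1}^kj^{-2q},\qquad k^{-2q}\lesssim X_k,Y_k\lesssim k^{-2\min\{q,\,p+1\}},$$
*and a quadratic problem attains the last upper bound.*

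*All upper bounds also hold when $\mathbf g=0$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Since $U_k\le E_k$, Theorem 1 strengthens every case of [1, Theorem 1]. The gain of $k^{-2}$ comes from (4): the matrix $\mathbf g$ forces the system through the increment $d_k$ rather than through $a_k$. The necessity of the threshold $a^*$ can already be read from the root conditions for quadratics in [13]. Lemma 1 shows that the same threshold suffices under noise and arbitrary variation of the stepsize.

**Corollary 1.** *Let Assumptions 1–3 hold, with $\limsup a_k<a^*$ and $\sum a_k=\infty$. Put $\Phi_{j,k}=\exp(-\sum_{j<i<k}a_i)$. On each problem, $E_k\to0$ if and only if*
$$d_k\mathbf g\to0\qquad\text{and}\qquad B_k:=\sum_{j<k}\beta_j^2\Phi_{j,k}\to0.$$

*Proof.* Fix $c>0$. Since $a_j$ is bounded, $a_j\Phi_{j,k}^c\le C(\Phi_{j,k}^c-\Phi_{j-1,k}^c)$. These weights therefore have bounded sums, and each tends to zero as $k\to\infty$. Hence
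$$\sum_{j<k}a_j\Phi^c_{j,k}\,o_j\to0\quad\text{whenever }o_j\to0.\tag{7}$$

For sufficiency, apply Lemma 1 from a late starting time with $\omega_k=1$. Then $\rho_k\ge ca_k$ for some $c>0$. We have
$$\beta_j^2=B_{j+1}-e^{-a_j}B_j\le B_{j+1}-e^{-ca_j}B_j+a_jB_j.$$
Telescoping and (7) give $\sum_{j<k}\beta_j^2\Phi_{j,k}^c\to0$. The remaining forcing term in (6) is also handled by (7), because $d_{j-1}^2\le|d_{j-1}|(a_{j-1}+a_j)$ and $\Phi_{j,k}\le C\Phi_{j-1,k}$. Thus $\psi_k\to0$.

For necessity, $E_k\to0$ implies $\mathbb E\nabla F(\mathbf x_k)\to\mathbf g$ and, by (3), $\mathbb E\mathbf y_k\to0$. Taking expectations in (5) gives $d_k\mathbf g\to0$. Next, average the second line of (4) over the agents. Since $\|\mathbf u_k\|\le a_kL\|\mathbf e_k\|$ and $\mathbf 1^TW_o\neq0$,
$$U_{k+1}\ge U_k-2La_kE_k+c\beta_k^2.\tag{8}$$
So $c\beta_j^2\le U_{j+1}-e^{-a_j}U_j+2La_jE_j$. Multiplying by $\Phi_{j,k}$, summing and using (7) gives $B_k\to0$. ∎

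### 3.2 Differential-privacy analysis

Fix $\Gamma>0$. Call two problems satisfying Assumption 1 *adjacent* if they differ at a single agent $i$ and $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|\le\Gamma$. We bound differences because a strongly convex function cannot have a bounded gradient on $\mathbb R^r$.

The algorithm is *$\epsilon$-differentially private* if, from a common initial state, the probabilities of any event of the infinite sequence of releases under adjacent problems differ by a factor of at most $e^\epsilon$.

**Corollary 2.** *Use Laplace noise and the schedules of Theorem 1 with $p>0$. Algorithm 1 is $\epsilon$-differentially private for some finite $\epsilon$ if and only if $q<p-1$. It is private and has bounded error if and only if $1/2<q<p-1$.*

*Proof.* We use the sensitivity argument of [1,6]. Given the same past releases, only the states of agent $i$ differ between the two problems. Their differences satisfy
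$$\Delta s_{k+1}=w_{ii}\Delta s_k+\gamma_k\Delta f_k,\qquad \Delta x_{k+1}=w_{ii}\Delta x_k+\alpha(1-w_{ii})\Delta s_k-a_k\Delta f_k,$$
where $\|\Delta f_k\|\le L\|\Delta x_k\|+\Gamma$. The linear part has spectral radius $w_{ii}<1$, and $\gamma_k\to0$. So both differences are $O(k^{-p})$, uniformly in the releases.

The log-likelihood ratio up to time $K$ is at most
$$\sum_{k\le K}\beta_k^{-1}\big(\|\Delta s_k\|_1/b_\eta+\|\Delta x_k\|_1/b_\xi\big).$$
If $q<p-1$, this is bounded in $K$. The privacy inequality extends to the infinite sequence by the monotone class theorem.

Conversely, the log-likelihood ratio is continuous, and it equals this sum at the noise-free releases of the first problem. If $f_i'-f_i$ is linear with slope of norm $\Gamma$, then $\|\Delta s_k\|\ge\Gamma\gamma_{k-1}$. The sum then diverges for $q\ge p-1$. The last claim follows from Theorem 1, whose noise lower bounds (Appendix B, Step 5) also hold for $\mathbf g=0$. ∎

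The corresponding conditions in [1] are $p/2\le q<p-2$, which force $p>4$. By Theorem 1, none of the private schedules above gives $E_k\to0$, in agreement with [8].

## 4 Influence of coupling weights on optimization accuracy

### 4.1 Symmetric weights

When noise dominates, the worst-case leading constant depends on $W$ only through its diagonal.

**Corollary 3.** *In Theorem 1, let $0<p<1$ and $q<1+3p/2$, and use Laplace noise. Then*
$$\limsup_{k\to\infty}k^{2q-p}E_k\le\frac{\bar\sigma^2}{2\alpha\gamma\mu}=\frac{r(b_\xi^2+\alpha^2b_\eta^2)}{\alpha\gamma\mu n^2}\sum_{i=1}^n(1-w_{ii})^2,$$
*with equality if every $f_i$ has Hessian $\mu I$.*

*Proof.* Here $X_k=o(k^{p-2q})$ and $a_kd_k^2=o(\beta_k^2)$. Apply fact (F) of Appendix B to (B.1) for the bound, and to (B.6) for equality. ∎

### 4.2 General weights

Now replace $W$ by a column-stochastic $W_s$ in the first line of (3), and by a row-stochastic $W_x$ in the second. Replace $W_o$ accordingly. Assume that both matrices are irreducible with positive diagonals.

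Let $\pi,v$ be the probability vectors with $\pi^TW_x=\pi^T$ and $W_sv=v$. Let $\mathbf h$ be the unique solution of $(I-W_s)\mathbf h=\mathbf g$ with $\mathbf 1^T\mathbf h=0$, and put
$$\zeta=\frac{\mathbf h^T\pi}{n\,\pi^Tv}.$$

**Theorem 2.** *Let Assumption 3 hold, let each $\nabla f_i$ be $L$-Lipschitz, and let $f$ be $\mu$-strongly convex. Use the schedules of Theorem 1 with $0<p<1$, and define $x_k^\circ$ by $\nabla f(x_k^\circ)=(d_k/a_k)\zeta$. Then*
$$\mathbb E\|\mathbf x_k-\mathbf 1x_k^{\circ T}\|^2\lesssim k^{p-2q}+k^{-2p-2}+\|\zeta\|^2k^{2p-4}.$$
*Consequently, $E_k\lesssim k^{p-2q}+k^{-2p-2}+\|\zeta\|^2k^{-2}$. If $\zeta\ne0$ and $q>1+p/2$, then $E_k\asymp k^{-2}$.*

*Proof.* See Appendix C. ∎

If $W_x$ is doubly stochastic, then $\zeta=0$, and the upper bound on $E_k$ in Theorem 1 persists. Otherwise $\zeta\neq0$ for all $\mathbf g$ outside a proper subspace.

## 5 Examples

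The table compares the proved rates, granting [1] its conditions on $m$ and $\alpha\gamma$.

| $(p,q)$ | Bound on $U_k$ in [1] | $E_k$ by Theorem 1 |
|---|---|---|
| $(0.1,\,2)$ | $O(k^{-0.2})$ | $\Theta(k^{-2.2})$ |
| $(1/2,\,2)$ | $O(k^{-1})$ | $\Theta(k^{-3})$ |
| $(1,\,3)$, $\alpha\gamma\mu>2$ | $O(k^{-2})$ | $\Theta(k^{-4})$ |
| $(3/4,\,1/2)$ | not covered | $\Theta(k^{-1/4})$ |

On a ring of even size with all weights $1/3$, we have $a^*=2/(9L)$ for every $n\ge4$. The constant stepsize allowed in [1] is $O(n^{-4}/L)$.

## 6 Conclusions

For $0<p<1$, the error of Algorithm 1 has the order of a noise term $\beta_k^2/a_k$ plus a drift term $(a_k-a_{k+1})^2$. Both are present whenever the local minimizers differ. Unbalanced weights generically multiply the drift term by $a_k^{-2}$. For symmetric weights, the admissible stepsizes depend on the network only through $\lambda_n$, however the stepsize varies.

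## References

[1] Y. Xuan, Y. Wang. Gradient-tracking based differentially private distributed optimization with enhanced optimization accuracy. *Automatica*, 2023. arXiv:2212.05364.

[2] G. Qu, N. Li. Harnessing smoothness to accelerate distributed optimization. *IEEE Trans. Control Netw. Syst.*, 2018.

[3] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 2017.

[4] S. Pu. A robust gradient tracking method for distributed optimization over directed networks. arXiv:2003.13980.

[5] S. Pu, A. Nedić. Distributed stochastic gradient tracking methods. *Math. Program.*, 2021.

[6] Z. Huang, S. Mitra, N. Vaidya. Differentially private distributed optimization. arXiv:1401.2596.

[7] Z. Chen, Y. Wang. Locally differentially private gradient tracking for distributed online learning over directed graphs. arXiv:2310.16105.

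[8] L. Huang, J. Wu, D. Shi, S. Dey, L. Shi. Differential privacy in distributed optimization with gradient tracking. *IEEE Trans. Autom. Control*, 2024.

[9] Y. Wang, T. Başar. Gradient-tracking-based distributed optimization with guaranteed optimality under noisy information sharing. *IEEE Trans. Autom. Control*, 2023.

[10] S. Zhao, Y. Liu. Efficient gradient tracking algorithms for distributed optimization problems with inexact communication. arXiv:2501.05737.

[11] M. Maithripala, C. Qiu, Z. Lin. Communication-efficient differentially private gradient tracking for distributed optimization via local updates. arXiv:2610.04854.

[12] F. Xie, B. Liu, L. Chai. A weighted gradient tracking privacy-preserving method for distributed optimization. arXiv:2509.18134.

[13] Q. Tian, L. Chai, J. Xu. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601.

[14] S. A. Alghunaim, H. Cai, A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958.

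[15] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

[16] S. Han. Computational convergence analysis of distributed gradient tracking for smooth convex optimization using dissipativity theory. arXiv:1810.00257.

[17] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, 1954.

## Appendix A. Proof of Lemma 1

Fix $k$ and drop the index. Let $(\mathbf e^+,\mathbf z^+)$ be the update (4) without the noise and without the term in $d_k$.

**Step 1: two identities.** Expand each column in an orthonormal eigenbasis of $\Lambda$. Call a component with eigenvalue $\ell>0$ a *mode*, and put $w=2-\ell$. Then $\delta\le\ell<2$ and $\nu\le w<2$. The scalar components of a mode satisfy
$$e^+=(1-\ell)e+\ell z-u,\qquad z^+=(1-\ell)z+u.$$
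Put $t=z+we/2$. For any quantity $x$, write $\Delta x=x^+-x$ and $\hat x=(x+x^+)/2$. Substitution gives
$$\Delta t=-\ell\hat e,\qquad \tfrac{w^2}4\Delta e=\ell\hat t-\ell w\hat e-u.\tag{A.1}$$
Define
$$V=\Big(1-\frac{\ell^2}4\Big)e^2-\ell et+\Big(1+\frac{4\ell}w\Big)t^2=\frac{we^2}2+\frac{\ell z^2+2(1+\ell)t^2}w,\qquad Q=\frac{wt^2}2-\frac{w^2et}4.$$
The rule $\Delta(xy)=\hat x\Delta y+\hat y\Delta x$ yields
$$\Delta V=(2-\ell^2/2)\hat e\Delta e-\ell\hat t\Delta e+\ell^2\hat e^2-(2\ell+8\ell^2/w)\hat e\hat t.$$
With $j=\ell(\hat t-w\hat e)$, (A.1) gives
$$-2ue+4u^2/w^2=(j-w^2\Delta e/4)(4j/w^2-2\hat e).$$
Expanding and subtracting proves the first identity below. The second follows from the product rule and (A.1).
$$\Delta V=-2ue+\frac{4u^2}{w^2}-\ell(4+\ell)\hat e^2-\frac{4\ell^2\hat t^2}{w^2},\qquad \Delta Q=\frac{w^2}4\ell\hat e^2-\ell\hat t^2+u\hat t.\tag{A.2}$$

Since $\ell,w<2$ and $z^2\le2t^2+w^2e^2/2$,
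$$\frac{we^2}2+\frac{2t^2}w\le V\le\frac{3we^2}2+\frac{10t^2}w,\qquad -\frac{we^2}8\le Q\le\frac{we^2}2+\frac{5t^2}{2w}.$$
Set $\vartheta=\theta\min\{1,\delta/(\bar aL)\}$. Then
$$\tfrac38we^2+2t^2/w\le V+\vartheta Q\le2we^2+13t^2/w.\tag{A.3}$$
Let $S=S(\mathbf e,\mathbf z)$ be the sum of $V+\vartheta Q$ over all modes, and let $G=\|(I-\Pi)\mathbf e\|^2$.

**Step 2: dissipation.** Let $J=\langle\mathbf u,\mathbf e\rangle$. Strong convexity and (2) give $J\ge a\mu G$ and $\|\mathbf u\|^2\le aLJ$. With sums taken over modes, it follows that
$$\|(I-\Pi)\mathbf u\|^2+\sum\frac{4u^2}{w^2}\le2(1-\theta)J,\qquad \sum\frac{\vartheta u^2}{2\ell}\le\frac{\theta J}2,\qquad \sum\frac{u^2}{w^2}\le\frac J2.$$
Sum (A.2), using $u\hat t\le\ell\hat t^2/2+u^2/(2\ell)$ and $G^+=\|(I-\Pi)(\mathbf e-\mathbf u)\|^2$. This gives
$$\Delta(G+S)\le-\theta J-\sum T,\qquad T=\theta R+\frac{\vartheta\ell\hat t^2}2,\qquad R=3\ell\hat e^2+\frac{4\ell^2\hat t^2+u^2}{w^2}.$$

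By (A.1), $e=(1+2\ell/w)\hat e-2\ell\hat t/w^2+2u/w^2$. The Cauchy–Schwarz inequality gives
$$e^2\le\Big(\frac{(1+2\ell/w)^2}{3\ell}+\frac5{w^2}\Big)R\le\Big(\frac2{3\ell}+\frac{31}{3w^2}\Big)R.$$
Hence $e^2\le11T/(\theta\tau)$ and $we^2\le12T/(\theta\chi)$.

Next, $t=\hat t+\ell\hat e/2$ gives $t^2\le2\hat t^2+R/3$. If $\ell\ge1$, then $\hat t^2/w\le R/4$. If $\ell<1$, then $\hat t^2/w\le2T/(\vartheta\delta)$. Since $\chi\le1$ and $\vartheta\delta\ge\theta\chi$, both cases give $t^2/w\le13T/(3\theta\chi)$.

By (A.3), $V+\vartheta Q\le81T/(\theta\chi)$. Splitting $\sum T$ into two halves, we obtain
$$G^++S^+\le(1-\theta a\mu)G+(1-2\bar\rho)S-\frac{\theta\tau}{22}\|\Pi\mathbf e\|^2.\tag{A.4}$$

**Step 3: the average.** Suppose $0<aL\le1/2$, and put $\mathbf u'=\mathbf u-a\mu\mathbf e$. By (2), $\|\mathbf u'\|^2\le aL\langle\mathbf u',\mathbf e\rangle$. Therefore
$$\langle(I-\Pi)\mathbf u',\mathbf e\rangle\ge\frac{\|\mathbf u'\|^2}{aL}-\|\Pi\mathbf u'\|\|\Pi\mathbf e\|\ge\frac{\|(I-\Pi)\mathbf u'\|^2}{aL}-\frac{aL}4\|\Pi\mathbf e\|^2.$$
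Expand $G^+=\|(I-\Pi)((1-a\mu)\mathbf e-\mathbf u')\|^2$ and use $2(1-a\mu)\ge aL$ to get
$$G^+\le(1-a\mu)^2G+\frac{aL}2\|\Pi\mathbf e\|^2.\tag{A.5}$$
This also holds for $a=0$.

If $\omega_k<1$, then $aL\le1/11$ and $aL/2\le\omega_k\theta\tau/22$. Adding $\omega_k$ times (A.4) to $1-\omega_k$ times (A.5) gives
$$G^++\omega_kS^+\le(1-\rho_k)G+\omega_k(1-2\bar\rho)S.\tag{A.6}$$
If $\omega_k=1$, then (A.6) follows from (A.4) alone.

**Step 4: drift and noise.** Put $\mathbf z_k^-=\mathbf z_k-d_{k-1}\Lambda^\dagger\mathbf g$ and
$$\psi_k=\tfrac1n\mathbb E\big[G_k+\omega_kS(\mathbf e_k,\mathbf z_k^-)\big].$$
The stated bounds on $\psi_k$ and $\psi_0$ follow from (A.3). Young's inequality for the nonnegative quadratic form $S$ gives
$$(1-2\bar\rho)S(\mathbf e_k,\mathbf z_k)\le(1-\bar\rho)S(\mathbf e_k,\mathbf z_k^-)+\frac{13d_{k-1}^2\|\Lambda^\dagger\mathbf g\|^2}{\nu\bar\rho}.\tag{A.7}$$

The pair $(\mathbf e_{k+1},\mathbf z_{k+1}^-)$ equals $(\mathbf e^+,\mathbf z^+)$ plus independent centered noise. Let $A$ and $B$ be the components of $\beta_kW_o\boldsymbol\xi_k$ and $\alpha\beta_kW_o\boldsymbol\eta_k$ in a mode. The noise in $(e,t)$ is $(A-B,(wA+\ell B)/2)$. By (A.3), its energy is at most $29(A^2+B^2)/\nu$.

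The noise thus adds at most $29n\sigma^2\beta_k^2/\nu$ to $\mathbb ES$, and at most $n\bar\sigma^2\beta_k^2$ to $\mathbb EG$. Together with (A.6), (A.7) and $\omega_{k+1}\le\omega_k$, this proves (6).

The argument requires only that the starting state be square integrable and independent of later noise. Since the gradients are Lipschitz, this holds at every finite time. ∎

## Appendix B. Proof of Theorem 1

We use the following form of Chung's lemma [18].

**(F)** Let $0\le p<1$, $s\in\mathbb R$, $C\ge0$ and $c>0$, with $c<1$ if $p=0$. If $\phi_k\ge0$ and
$$\phi_{k+1}\le\big(1-(c+o(1))k^{-p}\big)\phi_k+(C+o(1))k^{-s},$$
then $\limsup k^{s-p}\phi_k\le C/c$. If the recursion is an equality, the limit is $C/c$.

Indeed, $k^{s-p}\phi_k$ satisfies the same recursion with $s=p$, and $\sum k^{-p}=\infty$.

**Step 1: the case $p=0$.** We have $\mathbf 1^TW_o\ne0$ and $\Pi W_o\ne0$. So for every $p$, the most recent noise term alone gives
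$$U_k,\ X_k,\ Y_k\gtrsim k^{-2q}.$$

Let $p=0$ and $a=\alpha\gamma<a^*$. Lemma 1 with $\omega_k=1$ and (F) give $\psi_k\lesssim k^{-2q}$. By (A.3), this bounds the second moments of $\mathbf e_k$ and $\mathbf z_k$. By (4), it also bounds $Y_k$.

For $a\ge a^*$, take $f_i(x)=\frac L2\|x\|^2+g_i^Tx$ with $\sum g_i=0$. In a mode belonging to $\lambda_n$, the vector $\mathbb E(e,z)$ evolves by
$$\begin{pmatrix}\lambda_n-aL&1-\lambda_n\\ aL&\lambda_n\end{pmatrix}.$$
The characteristic polynomial equals $\nu^2-2aL\le0$ at $-1$, so there is a real eigenvalue at most $-1$. Its eigenvector has $e\neq0$, because $\lambda_n\ne1$. Starting from this eigenvector gives $\inf X_k>0$.

From now on $p>0$, so that $a_k\to0$ and $d_k\asymp k^{-p-1}$.

**Step 2: upper bounds on $U_k$.** Apply Lemma 1 from a late starting time, with $\theta=1/2$ and $\omega_k=22a_kL/\tau$. For large $k$,
$$\psi_{k+1}\le(1-2\mu a_k+Ca_k^2)\psi_k+(\bar\sigma^2+Ca_k)\beta_k^2+Ca_kd_k^2.\tag{B.1}$$
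For $p<1$, use (F). For $p=1$, unroll (B.1), noting that the product of the contraction factors from $j$ to $k$ is $\asymp(j/k)^{l_0}$. For $p>1$, sum (B.1). We obtain
$$U_k\lesssim\begin{cases}k^{p-2q}+k^{-2p-2},&p<1,\\ k^{-l_0}\sum_{j=1}^kj^{l_0-l-1},&p=1,\\ \sum_{j=1}^kj^{-2q},&p>1.\end{cases}\tag{B.2}$$

**Step 3: upper bounds on $X_k$ and $Y_k$.** Write $|Z|=(\mathbb E\|Z\|^2)^{1/2}$ for a random matrix $Z$. Put $D_k=(\Pi\mathbf x_k,\alpha\Pi\mathbf y_k)$. By (3) and (5),
$$D_{k+1}=\mathcal AD_k-d_k(0,\mathbf g)+\mathcal R_k,\qquad \mathcal A=\begin{pmatrix}W&-I\\0&W\end{pmatrix}.$$
The remainder $\mathcal R_k$ consists of noise terms and
$$\big(0,\ a_{k+1}\Pi[\nabla F(\mathbf x_{k+1})-\nabla F(\mathbf x_k)]-d_k\Pi[\nabla F(\mathbf x_k)-\mathbf g]\big).$$
By (4), $(I-\Pi)\alpha\mathbf y_k=(I-\Pi)(\mathbf u_k+\alpha\beta_kW_o\boldsymbol\eta_k)$. So (3) gives $|\mathbf x_{k+1}-\mathbf x_k|\lesssim|D_k|+a_k\sqrt{U_k}+\beta_k$, and hence
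$$|\mathcal R_k|\lesssim\beta_k+a_k|D_k|+(a_k^2+d_k)\sqrt{U_k}.\tag{B.3}$$

On pairs of matrices with zero column sums, $\mathcal A$ has spectral radius below one. It is therefore a strict contraction in some inner-product norm $\|\cdot\|_*$. With $P_k=\mathbb E\|D_k\|_*^2$, for large $k$,
$$P_{k+1}\le(1-c)P_k+C\big[\beta_k^2+d_k^2\|\mathbf g\|^2+(a_k^4+d_k^2)U_k\big].\tag{B.4}$$

For $p<1$, (B.2) shows that the last term is $o(\beta_k^2+d_k^2)$. For $p\ge1$, it is $O(\beta_k^2+d_k^2)$, because $a_k^4\lesssim d_k^2\lesssim k^{-4}$ and $U_k\lesssim1+k^{2-2q}$. By (F),
$$X_k+Y_k\lesssim k^{-2q}+k^{-2p-2}.$$
Together with (B.2), this proves all the upper bounds.

**Step 4: the drift lower bound.** For $q\le p+1$, Step 1 already matches the bounds on $X_k$ and $Y_k$. Let $q>p+1$ and $p\le1$. Then $\beta_k=o(d_k)$, $|D_k|\lesssim d_k$ and $U_k\to0$. So (B.2) and (B.3) give $|\mathcal R_k|=o(d_k)$.

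The pair $D^*=((\Lambda^\dagger)^2\mathbf g,-\Lambda^\dagger\mathbf g)$ satisfies $(I-\mathcal A)D^*=-(0,\mathbf g)$. Thus
$$D_{k+1}-d_{k+1}D^*=\mathcal A(D_k-d_kD^*)+\mathcal R_k+(d_k-d_{k+1})D^*.$$
The last two terms are $o(d_k)$, so (F) gives
$$|D_k-d_kD^*|=o(d_k).\tag{B.5}$$
Both blocks of $D^*$ are nonzero. Hence $X_k\asymp Y_k\asymp k^{-2p-2}$.

If all Hessians equal $\mu I$, then $\Pi(\nabla F(\mathbf x)-\mathbf g)=\mu\Pi\mathbf x$, and the term in $U_k$ disappears from (B.3). For such problems, (B.5) therefore holds for $p>1$ as well.

**Step 5: the noise lower bound.** Run a second copy of the algorithm that uses the same noise before a time $k_0$ and an independent copy of the noise from $k_0$ on. Let $U_k'$ and $P_k'$ be the analogues of $U_k$ and $P_k$ for the difference of the two runs. Then $U_k'\le4U_k$, $U'_{k_0}=0$ and $P'_{k_0}\le C\beta_{k_0}^2$.

The derivations of (8) and (B.4) use only Lipschitz continuity of the gradients, and $\mathbf g$ cancels in the difference. So for large $k_0$ and $k\ge k_0$, with constants independent of $k_0$,
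$$U'_{k+1}\ge(1-Ca_k)U_k'-Ca_kP_k'+c\beta_k^2,\qquad P'_{k+1}\le(1-c)P_k'+C(\beta_k^2+a_k^2U_k').$$
Put $N_k=U_k'-(2C/c)a_kP_k'$. Since $a_k$ decreases to zero, a large enough $k_0$ gives
$$N_{k+1}\ge(1-2Ca_k)N_k+\tfrac c2\beta_k^2,\qquad N_{k_0}\ge-\tfrac c4\beta_{k_0}^2.$$
Therefore, for $k>k_0$,
$$4U_k\ge N_k\ge\frac c4\sum_{j=k_0}^{k-1}\beta_j^2\prod_{j<i<k}(1-2Ca_i).$$

For $p\le1$, the products in the last $\lfloor k^p/2\rfloor$ terms are bounded below, so $U_k\gtrsim k^{p-2q}$. For $p>1$, all the products are bounded below, so $U_k\gtrsim\sum_{j\le k}j^{-2q}$. With Step 4, this proves the lower bounds that are claimed for every problem.

**Step 6: the worst case for $p=1$.** If all Hessians equal $\mu I$, then for every $p$,
$$U_{k+1}=(1-\mu a_k)^2U_k+\beta_k^2\,\mathbb E\big\|\tfrac1n\mathbf 1^TW_o(\boldsymbol\xi_k-\alpha\boldsymbol\eta_k)\big\|^2.\tag{B.6}$$
For $p=1$, this gives $U_k\asymp k^{-l_0}\sum_{j\le k}j^{l_0-2q}$. Together with $E_k\gtrsim k^{-l}$, it matches the upper bound unless $l_0=4<2q-1$.

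In that case, let the second column of $\mathbf g$ be $\Lambda^2(1,-1,0,\dots,0)^T$, and let its other columns vanish. For $\varphi\in(0,1]$, take
$$f_i(x)=\tfrac\mu2\|x\|^2+g_i^Tx+\tfrac{L-\mu}2(h_i^Tx)^2,$$
where $h_{1,2}=(\sin\varphi,\pm\cos\varphi,0,\dots,0)^T$ and $h_i=0$ for $i>2$. Then $x^*=0$. The estimates of Steps 2–4 depend on the objectives only through $\mu,L,\mathbf g,x^*$, so they are uniform in $\varphi$.

Let superscripts denote coordinates, and put $M_k=\mathbb E\bar x_k^{(1)}$. Then
$$M_{k+1}=(1-\mu a_k)M_k-\frac{(L-\mu)a_k}n\Big[\sin^2\!\varphi\;\mathbb E\big(x_{1,k}^{(1)}+x_{2,k}^{(1)}\big)+\sin\varphi\cos\varphi\;\mathbb E\big(x_{1,k}^{(2)}-x_{2,k}^{(2)}\big)\Big].$$
The first expectation is $O(k^{-2}\sqrt{\log k})$ by the upper bound on $E_k$. The second is $(2+o(1))d_k$ by (B.5). Since $\mu a_k=2/(m+k)$, unrolling gives
$$k^2|M_k|\ge c\varphi\log k-C\varphi^2(\log k)^{3/2}-C.$$
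Choosing $\varphi=c/(2C\sqrt{\log k})$ yields $\sup_\varphi E_k\ge\sup_\varphi M_k^2\gtrsim k^{-4}\log k$. ∎

## Appendix C. Proof of Theorem 2

We have $d_k/a_k=p/k+O(k^{-2})$. Strong convexity and smoothness of $f$ therefore give
$$\|x_k^\circ-x^*\|\asymp\|\zeta\|/k,\qquad \|x^\circ_{k+1}-x_k^\circ\|\lesssim\|\zeta\|/k^2.\tag{C.1}$$
In this appendix, put
$$\mathbf z_k=\alpha(I-v\mathbf 1^T)\mathbf s_k-a_k\mathbf h,\qquad \check{\mathbf x}_k=(I-\mathbf 1\pi^T)\mathbf x_k,\qquad \tilde x_k=(\mathbf x_k+\mathbf z_k)^T\pi.$$
The following equations hold up to additive centered noise that is independent of the past and has second moment $O(\beta_k^2)$:
$$\begin{aligned}\mathbf z_{k+1}&=W_s\mathbf z_k+(I-v\mathbf 1^T)\mathbf u_k+d_k\mathbf h,\\ \check{\mathbf x}_{k+1}&=W_x\check{\mathbf x}_k+(I-\mathbf 1\pi^T)\big[(I-W_s)\mathbf z_k-\mathbf u_k\big],\\ \tilde x_{k+1}&=\tilde x_k-n(\pi^Tv)a_k\Big[\tfrac1n\textstyle\sum_i\nabla f_i(x_{i,k})-\nabla f(x_k^\circ)\Big].\end{aligned}$$
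Moreover,
$$\mathbf x_k-\mathbf 1\tilde x_k^T=\check{\mathbf x}_k-\mathbf 1\pi^T\mathbf z_k.\tag{C.2}$$

The linear part of the first two equations is block triangular. By the Perron–Frobenius theorem, its spectral radius on $\{\mathbf 1^T\mathbf z=0,\ \pi^T\check{\mathbf x}=0\}$ is below one. Let $P_k$ be the second moment of $(\mathbf z_k,\check{\mathbf x}_k)$ in an inner-product norm in which it contracts. Let $M_k=\mathbb E\|\tilde x_k-x_k^\circ\|^2$.

By (C.1) and (C.2), $\mathbb E\|\mathbf u_k\|^2\lesssim a_k^2(P_k+M_k+k^{-2})$. Since $a_k/k\asymp d_k$, for large $k$,
$$P_{k+1}\le(1-c)P_k+C(a_k^2M_k+\beta_k^2+d_k^2).\tag{C.3}$$

In the third equation, replace each $x_{i,k}$ by $\tilde x_k$. By (C.2), the resulting error in the update has second moment $O(a_k^2P_k)$. For large $k$, the gradient step on $f$ contracts distances by a factor $1-ca_k$. Young's inequality and (C.1) then give
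$$M_{k+1}\le(1-ca_k)M_k+C\big(a_kP_k+\beta_k^2+\|\zeta\|^2k^{p-4}\big).\tag{C.4}$$

Take common constants in (C.3) and (C.4), and put $N_k=M_k+(2C/c)a_kP_k$. For large $k$,
$$N_{k+1}\le(1-ca_k/2)N_k+C'\big(\beta_k^2+a_kd_k^2+\|\zeta\|^2k^{p-4}\big).$$
By (F),
$$M_k\lesssim k^{p-2q}+k^{-2p-2}+\|\zeta\|^2k^{2p-4}.$$
By (C.3) and (F), the same bound holds for $P_k$. With (C.2), this proves the first claim.

The bound on $E_k$ now follows from (C.1). If $q>1+p/2$, the last displayed bound is $o(k^{-2})$. For $\zeta\ne0$, (C.1) and the triangle inequality then give $E_k\asymp k^{-2}$. ∎
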